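# COHERENT SUBSETS OF STRICTLY CONVEX BANACH SPACES: CONVEXITY AND REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metric space is coherent at a point $z$, in the sense of Azé and Corvellec, if the distance to $z$ has strong slope one away from $z$. We show that a closed subset of a strictly convex reflexive Banach space is coherent at $z$ if and only if it is star-shaped at $z$. In particular, it is a length space if and only if it is convex. Among Banach spaces admitting an equivalent strictly convex norm, the validity of the first statement for all such norms characterizes reflexivity. If a space in this class contains $c_0$ or $\ell_1$, then for a suitable strictly convex renorming it even has an infinite closed length subset with no three collinear points. On $\ell_1$, this norm can be arbitrarily close to the usual one. We apply the first result to the slope criterion for metric regularity.

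**Mathematics Subject Classification.** 46B20, 46B10, 49J52, 49J53, 52A30.

**Keywords and phrases.** Strong slope, coherent space, length space, star-shaped set, reflexivity, metric regularity.

## 1. INTRODUCTION

Let $M$ be a closed subset of a real Banach space $X$, with the metric induced by the norm. For $z\in M$, let $d_z$ be the function $x\mapsto\|x-z\|$ on $M$. Following Azé and Corvellec [1], we call $M$ *coherent at $z$* if

$$|\nabla d_z|(x)=1\quad\text{for every }x\in M\setminus\{z\},\tag{1}$$

where $|\nabla\cdot|$ is the strong slope of De Giorgi, Marino and Tosques [4]. We call $M$ *coherent* if this holds for every $z\in M$. In [1], coherence is the hypothesis on the range space which makes a slope condition necessary, as well as sufficient, for metric regularity. It is also shown there that $M$ is coherent exactly when it has approximate midpoints, that is, when it is a length space.

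The examples given in [1] are the convex sets. If the norm is not strictly convex, a suitable broken line is another example. We ask whether there are any others when the norm *is* strictly convex.

Geodesics are then segments, so the question is whether approximate midpoints force exact ones. For compact sets they do. The strongest earlier results known to us are those of García-Lirola, Procházka and Rueda Zoca [7] (Prop. 2.5, Cor. 2.7), which continue [11]. They prove that a closed length subset is geodesic if it is weak\* closed in a dual space, or if the norm makes sequences of approximate midpoints relatively compact. The latter holds for midpoint locally uniformly rotund norms and for the usual norm of $\ell_1$.

After some preliminaries in Section 2, we show in Section 3 that no such assumption is needed in a strictly convex reflexive space. There, condition (1) at a single point $z$ already forces $M$ to be star-shaped at $z$. In Section 4, we prove that this statement fails after a strictly convex renorming in every nonreflexive space that has one.

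Section 5 deals with sets that are coherent at every point. We construct such sets, with no three collinear points, in strictly convex renormings of $c_0$ and of $\ell_1$. The case of $\ell_1$ is the most delicate part of the paper, and it shows that the Radon–Nikodým property cannot replace reflexivity. Section 6 returns to metric regularity.

Throughout, all norms on a given Banach space are understood to be equivalent to the original one. We write $\bar B_r(z)$ for a closed ball, $d(x,A)$ for the distance to a set, and $t^+:=\max\{t,0\}$. We let $\operatorname{coh}M$ be the set of points at which $M$ is coherent, and

$$\operatorname{star}M:=\{z\in M:[z,x]\subset M\text{ for all }x\in M\}.$$

## 2. COHERENT SETS AND STRICTLY CONVEX NORMS

**Definition 2.1.** The *strong slope* of $f:M\to\mathbb R$ at $x\in M$ is

$$|\nabla f|(x):=\limsup_{M\ni y\to x,\ y\ne x}\frac{(f(x)-f(y))^+}{d(x,y)},$$

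with the value $0$ if $x$ is isolated.

We always have $|\nabla d_z|\le1$, and moving along segments shows that $\operatorname{star}M\subset\operatorname{coh}M$. We shall use the following consequence of the characterization of error bounds in [1] (see formula (12) and Rem. 5.3(b) there).

**Proposition 2.1.** *Let $M$ be a complete metric space.*

(a) *$M$ is coherent at $z$ if and only if $d(x,\bar B_\gamma(z))\le d(x,z)-\gamma$ whenever $0\le\gamma<d(x,z)$, the ball being taken in $M$.*

(b) *$M$ is coherent if and only if, for all $x,y\in M$ and $\varepsilon>0$, there is $w\in M$ with $\max\{d(w,x),d(w,y)\}\le\frac12d(x,y)+\varepsilon$.*

In (b), it clearly suffices to consider $x,y$ in a dense subset.

Recall that if $N$ is a norm on $X$ and $T:X\to\ell_2$ is bounded, linear and injective, then $N+\|T\cdot\|_2$ is strictly convex. The next result lets us work in a subspace. Extension theorems of this kind are known, see Tang [17], and we include a short proof.

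**Proposition 2.2.** *Assume that $X$ admits a strictly convex norm. Then every strictly convex norm on a closed subspace $Y$ extends to a strictly convex norm on $X$.*

*Proof.* Let $N$ be any extension of the given norm to a norm on $X$, and let $|\cdot|\le N$ be a strictly convex norm on $X$. Set

$$N_k:=\max\left\{N,\ \left(1-\tfrac1k\right)N+\tfrac1k|\cdot|+d(\cdot,Y)\right\},\qquad \hat N:=\sum_{k\ge1}2^{-k}N_k .$$

Then $\hat N$ is a norm on $X$, equal to $N$ on $Y$. Suppose that $\hat N=1$ on a segment $[u,v]$ with $u\ne v$. This segment is not contained in $Y$, so after shortening it we may assume that it is at positive distance from $Y$.

Every $N_k$ is affine on $[u,v]$, and for large $k$ it coincides there with the second term in the maximum. Hence $|\cdot|$ is affine on $[u,v]$, so that $u$ and $v$ are positively proportional. As $\hat N(u)=\hat N(v)$, we get $u=v$, a contradiction. □

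## 3. THE REFLEXIVE CASE

The norm of $X$ is *weakly midpoint locally uniformly rotund* (wMLUR) if $\|x\pm w_n\|\to\|x\|$ implies that $w_n\to0$ weakly. Every strictly convex norm on a reflexive space is wMLUR, since a weak cluster point $w$ of $(w_n)$ satisfies $\|x\pm w\|\le\|x\|$.

Recall that $x^*\in X^*$ is a *Fréchet normal* to $M$ at $x\in M$ if, for each $\varepsilon>0$, we have $\langle x^*,y-x\rangle\le\varepsilon\|y-x\|$ for all $y\in M$ near $x$.

**Proposition 3.1.** *Let the norm of $X$ be wMLUR, let $M\subset X$ be closed, and let $0\in\operatorname{coh}M$. Then $\langle x^*,x\rangle\ge0$ for every $x\in M$ and every Fréchet normal $x^*$ to $M$ at $x$.*

*Proof.* Let $x\neq0$ and $0<t<1$. Proposition 2.1(a) provides $y_n\in M$ with

$$\|y_n\|\le(1-t)\|x\|,\qquad\limsup_n\|x-y_n\|\le t\|x\|.$$

For $w_n:=y_n-(1-t)x$, we have

$$\|x+w_n\|=\|y_n+tx\|\le\|x\|,\qquad \|x-w_n\|\le\|x-y_n\|+(1-t)\|x\|.$$

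The two left-hand sides add up to at least $2\|x\|$, so both tend to $\|x\|$. Thus $y_n-x=w_n-tx$ tends weakly to $-tx$.

Given $\varepsilon>0$, if $t$ is small enough then $\langle x^*,y_n-x\rangle\le\varepsilon\|y_n-x\|$ for large $n$. In the limit, $-\langle x^*,x\rangle\le\varepsilon\|x\|$. □

Reflexive spaces are Asplund spaces, and in an Asplund space the following rule holds, by Fabian [6] (see also [1], Rem. 5.3(a)).

> (F) If a convex Lipschitz function $g:X\to\mathbb R$ attains its minimum over the closed set $M$ at $\bar x$, then for every $\varepsilon>0$ there are $x\in M\cap\bar B_\varepsilon(\bar x)$, $y\in\bar B_\varepsilon(\bar x)$, a Fréchet normal $x^*$ to $M$ at $x$, and $y^*\in\partial g(y)$, with $\|x^*+y^*\|\le\varepsilon$.

**Theorem 3.1.** *Let $X$ be strictly convex and reflexive or, more generally, an Asplund space with a wMLUR norm. Then*

$$\operatorname{coh}M=\operatorname{star}M\quad\text{for every closed }M\subset X.$$

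*In particular, every closed coherent subset of $X$ is convex.*

*Proof.* Suppose not. After a translation, we have $0\in\operatorname{coh}M$, $x_0\in M$, and $p\in[0,x_0]$ with $\rho:=d(p,M)>0$. Choose $K\ge1$ with $K\rho>2(\|x_0\|+1)$, and set

$$S:=\{\lambda p:\lambda\ge1\},\qquad g(y):=\|y\|+K\,d(y,S).$$

The function $g$ is convex and $(K+1)$-Lipschitz, $g\ge\|p\|>0$, and $g(x_0)=\|x_0\|$. Consider the open set

$$U:=\{y:\ g(y)<\|x_0\|+1,\ \|y-p\|>\rho/2\}.$$

If $y\in U$, then $d(y,S)<\rho/2$, so a point $\lambda p$ of $S$ nearest to $y$ has $\lambda>1$. For small $t>0$ we therefore have $(1-t)\lambda p\in S$, whence $g((1-t)y)\le(1-t)g(y)$. It follows that

$$\langle y^*,y\rangle\ge g(y)\ge\|p\|\quad\text{for all }y\in U,\ y^*\in\partial g(y).\tag{2}$$

Let $0<\varepsilon<1$. Ekeland's principle [5] gives $\bar x\in M$, with $g(\bar x)\le g(x_0)$, which minimizes $g+\varepsilon\|\cdot-\bar x\|$ over $M$. Then $\bar x\in U$. Apply (F) to this function, together with the convex sum rule. We find $x\in M$, $y\in U$, a Fréchet normal $x^*$ at $x$, and $y^*\in\partial g(y)$, such that $\|x-y\|\le\varepsilon$ and $\|x^*+y^*\|\le2\varepsilon$. By Proposition 3.1 and (2),

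$$0\le\langle x^*,x\rangle\le-\|p\|+(K+1)\varepsilon+2\varepsilon(\|x_0\|+2).$$

This is false for small $\varepsilon$. □

**Remark 3.1.** (a) If the unit sphere contains a segment $[u,v]$ with $u\neq v$, then the nonconvex set $[0,u]\cup[u,u+v]$ is isometric to $[0,2]$. Thus a reflexive space is strictly convex if and only if its closed coherent subsets are convex.

(b) The passage from first-order conditions to star-shapedness follows a known pattern, see Borwein [2] and Borwein and Strojwas [3]. The additional observation is that the error bounds of Proposition 2.1(a) supply such a condition.

(c) Let $T:\ell_2\to\ell_2$ be compact and injective, and give $\mathbb R\times\ell_2$ the strictly convex norm (3) below. The points $(0,e_n)$ are approximate midpoints of $(\pm1,0)$, and they have no convergent subsequence. Theorem 3.1 covers this space, while [7] (Prop. 2.5) does not.

(d) By [7] (Th. 3.3), for a complete $M$ with at least two points, $\mathrm{Lip}_0(M)$ has the Daugavet property if and only if $M$ is a length space. For closed subsets of the spaces in Theorem 3.1, this is therefore equivalent to convexity. The corresponding statement for strictly convex spaces in [7] concerns compact sets.

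(e) The Asplund assumption cannot be dropped. Give $L^1[0,1]$ the norm $N:=\|\cdot\|_1+\|T\cdot\|_2$, with $T:L^1\to\ell_2$ compact and injective. If $N(x\pm w_n)\to N(x)$, then $\int(|w_n|-|x|)^+\to0$. Hence $(w_n)$ is relatively weakly compact, and strict convexity shows that $N$ is wMLUR.

The set of indicator functions is closed and nonconvex. It is coherent, because the indicator functions $\frac12(1_A+1_B)+\frac12r_n(1_A-1_B)$, where $(r_n)$ is the Rademacher sequence, are approximate midpoints of $1_A$ and $1_B$.

## 4. CHARACTERIZATION OF REFLEXIVITY

The next result shows that reflexivity is needed even if coherence is assumed on a whole neighborhood, as it is in [1] (Th. 5.3(b)).

**Theorem 4.1.** *Let $X$ be a Banach space admitting a strictly convex norm, for instance a separable one. The following are equivalent:*

(i) *$X$ is reflexive;*

(ii) *for every strictly convex norm on $X$ and every closed $M\subset X$, we have $\operatorname{coh}M=\operatorname{star}M$;*

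(iii) *for every strictly convex norm on $X$ and every closed $M\subset X$, each nonempty relatively open subset of $M$ contained in $\operatorname{coh}M$ meets $\operatorname{star}M$.*

*Proof.* Theorem 3.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is obvious. Let $X$ be nonreflexive. It has a separable nonreflexive closed subspace, so by Proposition 2.2 we may assume that $X=\mathbb R\times Z$, with $Z$ separable and nonreflexive.

Take $z^{**}\in Z^{**}\setminus Z$ of norm one. Its kernel separates the points of $Z$, since a vector annihilated by this kernel is a multiple of $z^{**}$. By the Lindelöf property of $Z\setminus\{0\}$, some sequence $(f_k)$ in the unit ball of this kernel also separates points. Thus $Tw:=(2^{-k}f_k(w))_k$ defines an injective operator $T:Z\to\ell_2$.

Choose $\varphi\in Z^*$ of norm one with $z^{**}(\varphi)>1/2$. Goldstine's theorem gives $y_n'$ in the unit ball of $Z$ with $\varphi(y_n')>1/2$ and $f_k(y_n')\to0$ for each $k$. For $y_n:=y_n'/\varphi(y_n')$, we obtain

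$$\|y_n\|\le2,\qquad\varphi(y_n)=1,\qquad Ty_n\to0 .$$

The norm

$$N(s,w):=\max\{|s|,\|w\|\}+\left(s^2+\|Tw\|_2^2\right)^{1/2}\tag{3}$$

is strictly convex, and

$$N(s,w+\theta y_n)\to N(s,w)\quad\text{whenever }\|w\|+2|\theta|\le|s|.\tag{4}$$

Let $M:=C_1\cup C_2$, where $C_1$ and $C_2$ are the closed convex sets

$$C_1:=\{(s,w):\|w\|\le1,\ 20\varphi(w)\ge s-2\},$$

$$C_2:=\{(s,w):\|w\|\le1,\ 20\varphi(w)\ge4-s\}.$$

Fix $z=(s_0,w_0)$ with $|s_0|<1/25$ and $\|w_0\|<1/25$. Then $z\in C_1$, and $z_n:=z+(0,y_n/4)\in C_2$ for all $n$. It suffices to show that $z\in\operatorname{coh}M\setminus\operatorname{star}M$.

The segment from $z$ to $(4,0)\in C_2$ contains a point $(3,w)$ with $\|w\|<1/25$. This point is not in $M$, so $z\notin\operatorname{star}M$.

Now let $x=(s,w)\in M\setminus\{z\}$. If $x\in C_1$, then $[z,x]\subset M$ and $|\nabla d_z|(x)=1$. Otherwise $4-s\le20\varphi(w)<s-2$, so that $s>3$ and $\|w-w_0\|+\frac12\le s-s_0$. For $0<t\le1/2$, the points $x_n:=(1-t)x+tz_n$ belong to $C_2$. By (4),

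$$N(x-x_n)=t\,N\big(x-z-(0,y_n/4)\big)\to t\,N(x-z),$$

$$N(x_n-z)=(1-t)\,N\Big(x-z+\tfrac{t}{1-t}(0,y_n/4)\Big)\to(1-t)\,N(x-z).$$

Since $t$ is arbitrarily small, $|\nabla d_z|(x)=1$. □

**Remark 4.1.** The unit sphere of (3) contains no segment, but it acquires segments in the bidual. This phenomenon is familiar from the work of Morris [13] and Godun [8] on extreme points. For the usual norm of $c_0$, which is not strictly convex, a set which is coherent at one point without being path connected appears in [16] (Ex. 3.7).

## 5. COHERENT SETS WITHOUT SEGMENTS

We now look for nonconvex sets which are coherent at every point. Our examples lie in level sets of strictly convex functions, so they have no three collinear points. For a strictly convex norm, the triangle inequality between distinct points of such a set is always strict. In particular, no two distinct points of the set are joined by a geodesic in it.

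In this section, $Tx:=(2^{-k}x_k)_{k\ge1}$. We begin with the space $c$ of convergent sequences, which is isomorphic to $c_0$. Here one sheet of a hyperboloid will do.

**Proposition 5.1.** *Give $c$ the strictly convex norm $\|x\|_\infty+\|Tx\|_2$, and let $H(x):=(1+\|Tx\|_2^2)^{1/2}$. Then*

$$M:=\{x\in c:\ \lim_kx_k=H(x)\}$$

*is infinite, closed and coherent, and has no three collinear points.*

*Proof.* The function $H$ is strictly convex, and $|H(x)-H(y)|\le\|T(x-y)\|_2\le\|x-y\|_\infty$. So $M$ is closed and meets every line in at most two points.

For $w\in c$, $n\ge1$ and $\lambda\in\mathbb R$, let $w^{n,\lambda}:=(w_1,\dots,w_n,\lambda,\lambda,\dots)$. The map $\lambda\mapsto H(w^{n,\lambda})$ is $\frac12$-Lipschitz, and its fixed point $\lambda_n$ satisfies $0<\lambda_n\le2H(w)$. Then $w^n:=w^{n,\lambda_n}\in M$, which shows that $M$ is infinite. Moreover $Tw^n\to Tw$, and hence $\lambda_n\to H(w)$.

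Take $w:=(x+y)/2$, with $x,y\in M$. Then $\|T(w^n-x)\|_2\to\frac12\|T(x-y)\|_2$, and

$$\|w^n-x\|_\infty\le\max\Big\{\tfrac12\|x-y\|_\infty,\ \sup_{k>n}|\lambda_n-x_k|\Big\}.$$

The last supremum tends to $|H(w)-H(x)|\le\frac12\|x-y\|_\infty$. The same estimates hold for $w^n-y$, so Proposition 2.1(b) applies. □

In $\ell_1$, we construct the set first and then fit the norm to it. Fix $0<\rho\le1/50$, and consider the continuous, strictly convex function

$$\Psi(x):=\|Tx\|_2^2+\sum_{k\ge2}x_k-\frac\rho4\,x_1 .$$

For $j\ge1$, choose integers $a(j),b(j)\in\{0,\dots,j-1\}$, distinct if $j\ge2$, so that every pair of distinct nonnegative integers equals $\{a(j),b(j)\}$ for infinitely many $j$. With $(e_j)$ the usual basis, define $p_0:=0$ and

$$p_j:=\tfrac12(p_{a(j)}+p_{b(j)})+\delta_je_j,\qquad u_j:=\tfrac12(p_{a(j)}-p_{b(j)}).\tag{5}$$

Here $\delta_1:=\rho$ and, for $j\ge2$, $\delta_j$ is the positive root of

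$$\delta_j+4^{-j}\delta_j^2=\|Tu_j\|_2^2.\tag{6}$$

By induction, $p_1,\dots,p_n$ is a basis of $E_n:=\operatorname{span}\{e_1,\dots,e_n\}$, so $u_j\neq0$ for $j\geq2$. Also $\Psi(p_j)=0$ for all $j$. Indeed, this holds for $j=0,1$, and for $j\ge2$ the value of $\Psi$ at the midpoint in (5) is $-\|Tu_j\|_2^2$, which (6) compensates. The coordinates of $p_j$ are nonnegative and the first is at most $\rho$, so $\Psi(p_j)=0$ gives

$$\delta_j\le\|p_j\|_1\le\rho+\rho^2/4\le2\rho.\tag{7}$$

Next, starting from $E_0:=\{0\}$ and $h_1:=1$, we define recursively positive *rational* numbers $h_j$ and norms $N_n$ on $E_n$. We require that

$$N_{j-1}(u_j)\le h_j\le N_{j-1}(u_j)+1/j,\tag{8}$$

and we let $N_n(v):=\max_{\xi\in D_n}\xi(v)$, where $D_n$ is the set of $\xi\in E_n^*$ such that

$$|\xi(e_j)|\le1,\quad|\xi(p_j-p_{a(j)})|\le h_j,\quad|\xi(p_j-p_{b(j)})|\le h_j\qquad(1\le j\le n).\tag{9}$$

By (8), each $\xi\in D_{n-1}$ extends to an element of $D_n$ by setting $\xi(e_n):=0$. So $N_n$ extends $N_{n-1}$, and we obtain a norm $N\le\|\cdot\|_1$ on $\bigcup_nE_n$.

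The constraints (9) make $p_j$ an approximate midpoint of $p_{a(j)}$ and $p_{b(j)}$. Each constraint may shorten some vectors, which in turn tightens the later constraints. We have to show that these losses do not accumulate.

**Proposition 5.2.** *With $L:=1+50\rho$, we have $\|v\|_1\le L\,N(v)$ for all $n$ and all $v\in E_n$.*

*Proof.* We argue by induction on $n$, the case $n=0$ being trivial. Assume the result on $E_{n-1}$. Since $L\le2$, (6) and (8) give

$$\delta_j\le\tfrac14\|u_j\|_1^2\le N(u_j)^2\le h_j^2\qquad(2\le j\le n).$$

We also have $\delta_1\le h_1^2$.

*Step 1: a finite graph.* Choose $0<\eta\le\rho$ such that $k_j:=h_j/\eta$ is an integer for every $j\le n$. Let $V_0:=\{p_0\}$. We obtain $V_j$ from $V_{j-1}$ by adding new vertices $(j,t)$, for the integers $|t|<k_j$, and we identify $(j,0)$ with $p_j$. Together with the old vertices

$$(j,-k_j):=p_{a(j)},\qquad(j,k_j):=p_{b(j)},$$

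they form the $j$-th *path*. Let $V:=V_n$. Every $i\in V\setminus\{p_0\}$ is uniquely of the form $(j,t)$ with $|t|<k_j$. We set

$$i^\pm:=(j,t\pm1),\qquad c_i:=\delta_j/k_j^2,$$

so that $0<c_i\le\eta^2$.

Write $\mathbf 1_i$ for the unit mass at $i$, and $\langle f,\mu\rangle:=\sum_if(i)\mu(i)$. To each $i\ne p_0$ we attach three signed measures $m$, called the *moves at $i$*, each with a cost $c(m)$:

- the two *steps* $\mathbf 1_i-\mathbf 1_{i^+}$ and $\mathbf 1_i-\mathbf 1_{i^-}$, of cost $\eta$;
- the *split* $\Delta_i:=\mathbf 1_i-\frac12(\mathbf 1_{i^+}+\mathbf 1_{i^-})$, of cost $c_i$.

Let $\mathcal F_j$ be the set of $f:V_j\to\mathbb R$ such that $|\langle f,m\rangle|\le c(m)$ for all moves at vertices of $V_j$. We claim that

$$f\in\mathcal F_j\ \Longrightarrow\ f-f(p_0)\text{ agrees on }\{p_0,\dots,p_j\}\text{ with an element of }D_j.\tag{10}$$

Let $\xi\in E_j^*$ be the functional agreeing with $f-f(p_0)$ at these points. Summing over $k_l$ steps gives the last two inequalities of (9) at each index $l\le j$. On the $l$-th path, the function

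$$q_l(t):=\delta_l(1-t^2/k_l^2)$$

satisfies $\langle q_l,\Delta_i\rangle=c_i$ at the interior vertices. Hence $q_l+f$ and $q_l-f$ are concave along this path, and

$$\big|f(p_l)-\tfrac12\big(f(p_{a(l)})+f(p_{b(l)})\big)\big|\le\delta_l.$$

By (5), this says that $|\xi(e_l)|\le1$, which proves (10).

By (7) and (10), each $f\in\mathcal F_n$ satisfies $|f(p_l)-f(p_0)|\le2\rho$. The same concavity then gives $|f-f(p_0)|\le4\rho$ on $V$. Thus

$$\nu(\mu):=\max_{f\in\mathcal F_n}\langle f,\mu\rangle$$

defines a seminorm on the signed measures of total mass zero. It satisfies $\nu(m)\le c(m)$ for every move, and $\nu(P-Q)\le8\rho$ for all probability measures $P,Q$ on $V$.

*Step 2: an insertion property.* Let $f_1,f_2:V\to\mathbb R$ satisfy

$$f_1\le f_2,\qquad\langle f_1,m\rangle\le c(m)\ \text{ and }\ \langle f_2,m\rangle\ge-c(m)\ \text{ for every move }m.\tag{11}$$

We show that some $f\in\mathcal F_n$ satisfies $f_1\le f\le f_2$.

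Set $f(p_0):=f_1(p_0)$, and suppose that $f\in\mathcal F_{j-1}$ has been constructed between $f_1$ and $f_2$ on $V_{j-1}$. Choose its values at the new vertices, subject to $f_1\le f\le f_2$, so as to minimize the sum of the squares of the increments

$$s_t:=f(j,t+1)-f(j,t),\qquad-k_j\le t<k_j .$$

Let $i=(j,t)$ be a new vertex, and note that $\langle f,\Delta_i\rangle=\frac12(s_{t-1}-s_t)$.

- If $s_{t-1}>s_t$, minimality forces $f(i)=f_1(i)$. Then $\langle f,m\rangle\le\langle f_1,m\rangle\le c(m)$ for the three moves at $i$.
- If $s_{t-1}<s_t$, minimality forces $f(i)=f_2(i)$. Then $\langle f,m\rangle\ge\langle f_2,m\rangle\ge-c(m)$ for the three moves at $i$.

So $|\langle f,\Delta_i\rangle|\le c_i$ in all cases, and whenever $s_{t-1}\ne s_t$, both numbers lie in $[-\eta,\eta]$. Consequently all the increments lie in $[-\eta,\eta]$, except possibly when they are all equal. In that case the same bound holds, since (10) and (8) give

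$$\Big|\sum_ts_t\Big|=|f(p_{b(j)})-f(p_{a(j)})|\le2N(u_j)\le2k_j\eta .$$

Thus $f\in\mathcal F_j$, as required.

*Step 3: a transport formula.* Let $P,Q$ be probability measures on $V$. We claim that there are numbers $x_m,y_m\ge0$ and a probability measure $R$ with

$$P=R+\sum_mx_m\,m,\qquad Q=R+\sum_my_m\,m,\qquad\sum_m(x_m+y_m)\,c(m)=\nu(P-Q).\tag{12}$$

Consider the linear program of minimizing the last sum over $x,y,R\ge0$, subject to the first two equalities. Its dual consists in maximizing $\langle f_1,P\rangle-\langle f_2,Q\rangle$ subject to (11). By Step 2, the dual value is $\nu(P-Q)$. Linear programming duality yields (12), and $R$ has mass one because the moves have mass zero.

*Step 4: a maximum principle.* Let $g:V\to\mathbb R$ satisfy $|\langle g,\Delta_i\rangle|\le c_i$ for all $i\ne p_0$. We show that

$$\langle g,\mu\rangle\le L\,\nu(\mu)\quad\text{for every }\mu\text{ of total mass zero.}\tag{13}$$

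Let $\omega(r):=Lr-2r^2$, so that $\omega'>1$ on $[0,10\rho]$. Let $\mathcal K$ be the compact set of differences of two probability measures on $V$. By homogeneity, it suffices to prove that

$$G(\mu):=\langle g,\mu\rangle-\omega(\nu(\mu))\le0\quad\text{on }\mathcal K .$$

Suppose that $G$ has a positive maximum at $\mu=P-Q$, and put $r:=\nu(\mu)\le8\rho$. Since $G(t\mu)\ge tG(\mu)$ for $t\ge1$, no multiple $t\mu$ with $t>1$ belongs to $\mathcal K$. Hence $P$ and $Q$ have disjoint supports.

Take $x,y,R$ as in (12). Only the moves at $i$ have positive mass at $i$, so that

$$P(i)-R(i)\le\sum_{m\text{ at }i}x_m,$$

and likewise for $Q$. We can therefore choose $0\le x_m'\le x_m$ and $0\le y_m'\le y_m$ with

$$\sum_{m\text{ at }i}x_m'=(P(i)-R(i))^+,\qquad\sum_{m\text{ at }i}y_m'=(Q(i)-R(i))^+\qquad(i\in V).$$

As the supports are disjoint and $R$ has mass one, the total $\theta:=\sum_m(x_m'+y_m')$ satisfies

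$$1\le\theta\le2.$$

Subtract any collection of the terms $x'_mm$ from $P$, and any collection of the terms $y'_mm$ from $Q$. The results are probability measures, since no vertex loses more mass than it has. By (12) and $\nu(m)\le c(m)$, the seminorm of their difference is at most $r$ minus the total cost of the subtracted terms.

Suppose that a split $\Delta_i$ has a weight $\lambda>0$ in $x'$ or in $y'$. Subtracting this single term lowers $\nu$ by at least $\lambda c_i$, and lowers $\langle g,\cdot\rangle$ by at most $\lambda c_i$. Since $\omega'>1$, this increases $G$, which is impossible. So only steps have positive weight in $x'$ and $y'$.

Let $\mu'\in\mathcal K$ be obtained by subtracting all these weighted steps. Let $\mu''\in\mathcal K$ be obtained in the same way, after replacing each step by the other step at the same vertex. Then

$$0\le\nu(\mu')\le r-\theta\eta,\qquad\nu(\mu'')\le r+\theta\eta\le10\rho .$$

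Moreover, $\mu-\frac12(\mu'+\mu'')$ is a combination of splits with total absolute weight at most $\theta$. Using $c_i\le\eta^2$, we get

$$\begin{aligned}\tfrac12\big(G(\mu')+G(\mu'')\big)&\ge\langle g,\mu\rangle-\theta\eta^2-\tfrac12\big(\omega(r-\theta\eta)+\omega(r+\theta\eta)\big)\\&=G(\mu)+(2\theta^2-\theta)\eta^2>G(\mu).\end{aligned}$$

This contradiction proves (13).

*Step 5: conclusion.* Let $v\in E_n$, and choose $\xi\in E_n^*$ with $|\xi(e_j)|\le1$ for all $j$ and $\xi(v)=\|v\|_1$. Define $g$ on the $j$-th path by

$$g(j,t):=\frac{k_j-t}{2k_j}\,\xi(p_{a(j)})+\frac{k_j+t}{2k_j}\,\xi(p_{b(j)})+\xi(e_j)\,q_j(t).$$

By (5), these definitions are consistent and give $g(p_j)=\xi(p_j)$. Also $|\langle g,\Delta_i\rangle|\le c_i$. Since $p_0=0$, we can write $v=\sum_{j=0}^n\mu_jp_j$ with $\sum_j\mu_j=0$. For $\mu:=\sum_j\mu_j\mathbf 1_{p_j}$, (13) and (10) yield

$$\|v\|_1=\langle g,\mu\rangle\le L\,\nu(\mu)\le L\,N(v).\qquad\square$$

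We can now give the main results of this section.

**Theorem 5.1.** *For every $\varepsilon>0$, there is a strictly convex norm $\|\cdot\|$ on $\ell_1$, with*

$$(1+\varepsilon)^{-1}\|\cdot\|_1\le\|\cdot\|\le(1+\varepsilon)\|\cdot\|_1,$$

*for which $\ell_1$ contains an infinite, closed, bounded, coherent set with no three collinear points.*

*Proof.* Take $\rho\le\min\{1,\varepsilon\}/50$. By Proposition 5.2, $N$ extends to an equivalent norm on $\ell_1$. Then $\|v\|:=N(v)+\rho\|Tv\|_2$ is strictly convex and satisfies the stated bounds.

Let $M$ be the closure of $\{p_j:j\ge0\}$. It is infinite, it is bounded by (7), and it is contained in $\{\Psi=0\}$. Hence it has no three collinear points. By (5), (8) and (9),

$$\|p_j-p_{a(j)}\|\le h_j+\rho\|Tu_j\|_2+2^{-j}\le\tfrac12\|p_{a(j)}-p_{b(j)}\|+\tfrac1j+2^{-j},$$

and the same bound holds for $\|p_j-p_{b(j)}\|$. Every pair of distinct indices occurs for arbitrarily large $j$, so $M$ is coherent by Proposition 2.1(b). □

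**Theorem 5.2.** *Let $X$ be a Banach space admitting a strictly convex norm.*

(a) *If $X$ contains an isomorphic copy of $c_0$ or $\ell_1$, then for some strictly convex norm it contains an infinite closed coherent set with no three collinear points.*

(b) *Assume that $X$ is isomorphic to a Banach lattice (for instance, has an unconditional basis), or is weakly sequentially complete. Then $X$ is reflexive if and only if, for every strictly convex norm, all its closed coherent subsets are convex.*

*Proof.* Part (a) follows from Proposition 5.1, Theorem 5.1 and Proposition 2.2. A nonreflexive Banach lattice contains $c_0$ or $\ell_1$, by [12] (Th. 1.c.5). A nonreflexive weakly sequentially complete space contains $\ell_1$, by Rosenthal's theorem [15]. So (b) follows from (a) and Theorem 3.1. □

**Remark 5.1.** (a) For the usual norm of $\ell_1$, every closed length subset is geodesic, by [7] (Cor. 2.7). Theorem 5.1 shows that an arbitrarily small renorming can destroy this property. Since $c$ is an Asplund space, Proposition 5.1 shows that the wMLUR assumption in Theorem 3.1 cannot be weakened to strict convexity.

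(b) Complete length spaces without geodesics are known as abstract metric spaces, see for instance [14]. The point here is to realize them, with the induced metric, in strictly convex renormings of prescribed spaces.

(c) Step 2 above is a discrete relative of Ilmanen's insertion lemma [9]. The use of a strictly concave modulus in Step 4 is borrowed from the method of Ishii and Lions [10] for regularity estimates in elliptic equations.

(d) Theorem 4.1 settles the pointwise question for all spaces with a strictly convex norm. We do not know whether the equivalence in Theorem 5.2(b) holds in the same generality. The remaining cases are the nonreflexive spaces containing neither $c_0$ nor $\ell_1$, such as James' space.

## 6. A REMARK ON METRIC REGULARITY

Let $E$ and $Y$ be complete metric spaces, let $F\subset E\times Y$ be a closed multifunction, and let $(\bar x,\bar y)\in F$, $\sigma>0$ and $0<\delta\le1/\sigma$. Give $E\times Y$ the metric $\max\{d(x,x'),\delta d(y,y')\}$. For $z\in Y$, define $f_z$ on $F$ by $f_z(x,y):=d(z,y)$. Consider the two properties

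$$d(z,F(x))\ge\sigma\,d(x,F^{-1}(z))\quad\text{for }(x,z)\text{ near }(\bar x,\bar y),\tag{14}$$

$$|\nabla f_z|(x,y)\ge\sigma\quad\text{for }(x,y)\in F\text{ near }(\bar x,\bar y)\text{ and }z\ne y\text{ near }\bar y.\tag{15}$$

By [1] (Th. 5.3), (15) implies (14), and the converse holds if $Y$ is coherent at all points near $\bar y$. We say that the slope criterion is *exact at $\bar y\in Y$* if (14) implies (15) for all choices of $E$, $F$, $\bar x$, $\sigma$ and $\delta$.

**Theorem 6.1.** *Let $X$ be as in Theorem 3.1, let $Y\subset X$ be closed, and let $\bar y\in Y$. The slope criterion is exact at $\bar y$ if and only if $Y\cap\bar B_r(\bar y)$ is convex for some $r>0$.*

*Proof.* If $Y':=Y\cap\bar B_r(\bar y)$ is convex, it is coherent. Replacing $Y$ by $Y'$ and $F$ by $F\cap(E\times Y')$ preserves (14), and leaves the slopes near $(\bar x,\bar y)$ unchanged. So (15) follows from [1] (Th. 5.3(b)).

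Conversely, apply exactness to the identity map of $Y$, with $\sigma=\delta=1$. We obtain $r>0$ such that $|\nabla d_z|(y)=1$ for all distinct $y,z\in Y\cap\bar B_{3r}(\bar y)$. Let $z\in Y\cap\bar B_r(\bar y)$. The slope of $d_z$ at $y$ involves only points closer to $z$ than $y$ is, so $Y\cap\bar B_{2r}(z)$ is coherent at $z$. By Theorem 3.1, this set is star-shaped at $z$. It contains $Y\cap\bar B_r(\bar y)$, which is therefore convex. □

**Remark 6.1.** Strict convexity alone does not suffice in Theorem 6.1. The criterion is exact at every point of the sets in Proposition 5.1 and Theorem 5.1, although these sets have no isolated point and contain no segment.

## REFERENCES

[1] D. Azé and J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM Control Optim. Calc. Var.* **10** (2004) 409-425.

[2] J.M. Borwein, Tangent cones, starshape and convexity. *Internat. J. Math. Math. Sci.* **1** (1978) 459-477.

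[3] J.M. Borwein and H.M. Strojwas, Proximal analysis and boundaries of closed sets in Banach space, Parts I and II. *Canad. J. Math.* **38** (1986) 431-452; **39** (1987) 428-472.

[4] E. De Giorgi, A. Marino and M. Tosques, Problemi di evoluzione in spazi metrici e curve di massima pendenza. *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.* **68** (1980) 180-187.

[5] I. Ekeland, Nonconvex minimization problems. *Bull. Amer. Math. Soc.* **1** (1979) 443-474.

[6] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolin.* **30** (1989) 51-56.

[7] L. García-Lirola, A. Procházka and A. Rueda Zoca, A characterisation of the Daugavet property in spaces of Lipschitz functions. *J. Math. Anal. Appl.* **464** (2018) 473-492. Statement numbers refer to arXiv:1705.05145.

[8] B.V. Godun, Preserved extreme points. *Funct. Anal. Appl.* **19** (1985).

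[9] T. Ilmanen, The level-set flow on a manifold. *Proc. Sympos. Pure Math.* **54**, Part 1 (1993) 193-204.

[10] H. Ishii and P.-L. Lions, Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations* **83** (1990) 26-78.

[11] Y. Ivakhno, V. Kadets and D. Werner, The Daugavet property for spaces of Lipschitz functions. *Math. Scand.* **101** (2007) 261-279.

[12] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*. Springer, Berlin (1979).

[13] P. Morris, Disappearance of extreme points. *Proc. Amer. Math. Soc.* **88** (1983) 244-246.

[14] A. Petrunin, *PIGTIKAL (puzzles in geometry that I know and love)*. arXiv:0906.0290.

[15] H.P. Rosenthal, A characterization of Banach spaces containing $\ell^1$. *Proc. Nat. Acad. Sci. USA* **71** (1974) 2411-2413.

[16] D. Salas, S. Tapia-García and F. Venegas M., The reach and limits of slope eikonal equations in compact spaces. Preprint (2026), arXiv:2605.20486.

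[17] W.-K. Tang, On the extension of rotund norms. *Manuscripta Math.* **91** (1996) 73-82.
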